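# A Short Proof of the Representation Theorem for Reynolds Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Reynolds networks (ReyNets) model permutation equivariant maps between tensor spaces by averaging over small subsets of the symmetric group, called Reynolds designs. They rest on a representation theorem of Sannai, Kawano and Kumagai, whose proof enumerates the output coordinates through two bijections. In this paper, we prove the full theorem without that enumeration. We write an equivariant map as the sum of its coordinates, apply the Reynolds operator to both sides, and collect equal terms. The representation formula and the design property come out of the same line. The proof cites no outside result, and each of the two combinatorial facts it uses is also a consequence of the theorem. We then deduce universality, with approximating networks that are exactly equivariant or invariant.

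## 1 Introduction

Averaging over a finite group makes any map equivariant, but for $G=S_n$ the average has $n!$ terms. Sannai et al. (2021) showed that an equivariant map with values in tensors of order $m$ is a sum of averages with at most $n^m$ terms each. This representation theorem, their Theorem 7, is the main result behind the ReyNet architecture and its universality.

Their proof rebuilds the map one coordinate at a time, so it must check that every coordinate is produced exactly once. For this purpose it matches coordinates with extended tableaux, matches extended tableaux with pairs of a basis tableau and a permutation, and reindexes the sum.

Our idea is to average first. Let $P_{\mathbf u}$ be the map that keeps coordinate $\mathbf u$ of an equivariant map $F$ and sets the others to zero. The Reynolds operator $\tau_G$ fixes $F$, so

$$F=\sum_{\mathbf u}\tau_G(P_{\mathbf u}).$$

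Renaming the entries of $\mathbf u$ does not change $\tau_G(P_{\mathbf u})$. For example, in the case of graphs this identity reads

$$F=n\,\tau_G(P_{(1,1)})+n(n-1)\,\tau_G(P_{(1,2)}).$$

The map $P_{(1,2)}$ is already equivariant for the permutations fixing $1$ and $2$, so these can be dropped from its average. The same applies to $P_{(1,1)}$ and the permutations fixing $1$. This is the whole argument, and it is no longer for general $m$.

The complete proof consists of Lemma 2 and Section 4.1. Section 4.2 compares it with the earlier arguments, and Sections 5 and 6 give the consequences for networks.

## 2 Previous Work

**Equivariance and Invariance.** Maron et al. (2019) described linear equivariant layers through the equality patterns of index tuples. Basis tableaux are a way of listing these patterns. The theorem proved here is due to Sannai et al. (2021). All numbering and comparisons refer to that arXiv text; we have not seen the full text of the journal version (Sannai et al., 2024a). The closest other work is Sannai et al. (2019; 2024b). Theorem 1 of the latter identifies equivariant maps with families of stabilizer-invariant maps, one for each orbit of output coordinates. The coordinate identity (3) below is common to these works.

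**Reynolds Operators.** Factoring a permutation along a chain of stabilizers is classical (Sims, 1970; Diaconis and Shahshahani, 1987). Tavakoli et al. (2019), among others, use it to evaluate Reynolds operators. Murphy et al. (2019) observed that symmetrizing a function of $k$ out of $n$ arguments takes only $n!/(n-k)!$ terms. Lemma 2 is an instance of these ideas, and its successive choice of rotations also occurs in Lemma 12 of Sannai et al. (2021). Our contribution is the deduction in Section 4.1, which obtains the whole theorem from this one averaging step.

**Universality.** We use the following case of the theorem of Leshno et al. (1993), and only in the appendices: on a compact subset of $\mathbb R^N$, every continuous map to $\mathbb R^b$ is a uniform limit of ReLU networks with one hidden layer. Averaging such a network to make it symmetric is a standard device; see Yarotsky (2022).

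## 3 Reynolds Operator and Reynolds Designs

Throughout, $[n]=\{1,\dots,n\}$ and $G=S_n$, and permutations are composed from right to left. Let $G$ act linearly on real vector spaces $V$ and $W$. For a subgroup $L\subset G$, a map $f:V\to W$ is *$L$-equivariant* if $f(s\cdot x)=s\cdot f(x)$, and *$L$-invariant* if $f(s\cdot x)=f(x)$, for all $s\in L$ and $x\in V$. We omit $L$ when $L=G$.

**Definition 1 (Reynolds Operator and Design).** For a nonempty subset $H\subset G$, put

$$\tau_H(f)(x)=\frac1{|H|}\sum_{h\in H}h^{-1}\cdot f(h\cdot x),\qquad \gamma_H(f)(x)=\frac1{|H|}\sum_{h\in H}f(h\cdot x).$$

The set $H$ is a *Reynolds design* of $f$ if $\tau_H(f)=\tau_G(f)$.

The operator $\tau_G$ is linear, its values are equivariant, and it fixes every equivariant map. The operator $\gamma_H$ is $\tau_H$ for the trivial action on $W$.

Let $G_d$ be the subgroup fixing each of $1,\dots,d$, with $G_0=G$. Let $C_{n-d+1}$ be the group of rotations of $\{d,\dots,n\}$, generated by the cycle $(d\ \ d+1\ \cdots\ n)$. For $1\le D\le n$, put

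$$H_D=\{\sigma_D\cdots\sigma_1\mid \sigma_d\in C_{n-d+1}\text{ for }d=1,\dots,D\}.\tag{1}$$

**Lemma 2.** *The set $H_D$ is a Reynolds design of every $G_D$-equivariant map $f$.*

*Proof.* Let $g\in G_{d-1}$ and $\sigma\in C_{n-d+1}$. Then $g\sigma^{-1}\in G_d$ if and only if $\sigma$ sends $g^{-1}(d)\in\{d,\dots,n\}$ to $d$, and exactly one rotation does so. Applying this for $d=1,\dots,D$, we write each $g\in G$ uniquely as $g=sh$ with $s\in G_D$ and $h\in H_D$. The summand

$$g^{-1}\cdot f(g\cdot x)=h^{-1}s^{-1}\cdot f(sh\cdot x)=h^{-1}\cdot f(h\cdot x)$$

does not depend on $s$, so its averages over $G$ and over $H_D$ agree. ∎

## 4 Representation Theorem for Equivariant Maps

From now on, $V=\mathbb R^{n^l\times a}$ and $W=\mathbb R^{n^m\times b}$. We write a tensor $Y\in W$ as $\sum_{\mathbf u\in[n]^m}\mathbf e_{\mathbf u}\otimes Y_{\mathbf u}$, where the $\mathbf e_{\mathbf u}$ are the standard basis vectors of $\mathbb R^{n^m}$ and $Y_{\mathbf u}\in\mathbb R^b$. The group acts entrywise on index tuples, and on $W$ by

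$$g\cdot(\mathbf e_{\mathbf u}\otimes y)=\mathbf e_{g\cdot\mathbf u}\otimes y,\qquad\text{that is,}\qquad (g\cdot Y)_{\mathbf u}=Y_{g^{-1}\cdot\mathbf u}.$$

It acts on $V$ in the same way.

**Definition 3 (Basis Tableau).** A *basis tableau* $\mathbf T$ of depth $D$ is a partition of $[m]$ into $D$ nonempty rows, each written in increasing order. Longer rows come first, and rows of equal length are listed in increasing order of their first entries. The tuple $\phi(\mathbf T)\in[D]^m$ has the value $d$ at the positions listed in row $d$, and $\mathbf e_{\mathbf T}=\mathbf e_{\phi(\mathbf T)}$.

We write $\mathcal T_{m,D}$ for the set of these tableaux, and $\mathcal T_m=\bigcup_{D=1}^m\mathcal T_{m,D}$. For example, $\mathbf T=[[2,3],[1]]$ has $\phi(\mathbf T)=(2,1,1)$.

**Theorem 4 (Representation Theorem; Sannai et al., 2021).** *Let $n\ge m$, and let $F:\mathbb R^{n^l\times a}\to\mathbb R^{n^m\times b}$ be continuous and equivariant. Then there are continuous maps $F_{\mathbf T}:\mathbb R^{n^l\times a}\to\mathbb R^b$, for $\mathbf T\in\mathcal T_m$, such that*

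$$F=\sum_{D=1}^m\ \sum_{\mathbf T\in\mathcal T_{m,D}}\tau_{H_D}(\mathbf e_{\mathbf T}\otimes F_{\mathbf T}),\tag{2}$$

*and $H_D$ is a Reynolds design of $\mathbf e_{\mathbf T}\otimes F_{\mathbf T}$ for every $\mathbf T\in\mathcal T_{m,D}$. Moreover, each such $F_{\mathbf T}$ can be taken $G_D$-invariant.*

The last sentence is an addition to the original statement, in which $\mathbf e_{\mathbf T}\otimes F_{\mathbf T}$ is written $F_{\mathbf T}\circ\hat{\mathbf e}_{\mathbf T,b}$. We have also corrected two misprints. The entries of a tableau lie in $[m]$, as the definition of $\phi$ requires. The factors in (1) are ordered as in the proof of the original Lemma 12, whereas the subscripts in the original statement run the other way.

### 4.1 Proof of Theorem 4

Put $P_{\mathbf u}(x)=\mathbf e_{\mathbf u}\otimes F(x)_{\mathbf u}$, so that $F=\sum_{\mathbf u}P_{\mathbf u}$. Since $F$ is equivariant,

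$$g^{-1}\cdot P_{\mathbf u}(g\cdot x)=\mathbf e_{g^{-1}\cdot\mathbf u}\otimes(g\cdot F(x))_{\mathbf u}=P_{g^{-1}\cdot\mathbf u}(x).\tag{3}$$

Hence $\tau_G(P_{\mathbf u})=\frac1{|G|}\sum_gP_{g^{-1}\cdot\mathbf u}$ does not change when the values in $\mathbf u$ are renamed by a permutation of $[n]$.

Rename these values $1,2,\dots$ in order of decreasing frequency, breaking ties by first occurrence. The result is $\phi(\mathbf T)$, where row $d$ of $\mathbf T$ lists the positions of the new value $d$. Let $c_{\mathbf T}$ be the number of tuples $\mathbf u$ that yield $\mathbf T$.

If $\mathbf T$ has depth $D$, then $G_D$ fixes $\phi(\mathbf T)$. By (3), $P_{\phi(\mathbf T)}$ is $G_D$-equivariant, so Lemma 2 applies to it and to its multiples. Therefore

$$F=\tau_G(F)=\sum_{\mathbf u}\tau_G(P_{\mathbf u})=\sum_{\mathbf T\in\mathcal T_m}\tau_G\big(c_{\mathbf T}P_{\phi(\mathbf T)}\big)=\sum_{D=1}^m\sum_{\mathbf T\in\mathcal T_{m,D}}\tau_{H_D}\big(c_{\mathbf T}P_{\phi(\mathbf T)}\big).$$

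This is (2) for the continuous $G_D$-invariant maps $F_{\mathbf T}(x)=c_{\mathbf T}F(x)_{\phi(\mathbf T)}$. The last equality holds term by term, which is the design property. ∎

### 4.2 Comparison with Earlier Proofs

The original proof introduces extended tableaux, an order on rows, a tableau representation and extended tableau vectors. It establishes two bijections (Lemmas 10 and 12) and ends with a reindexing in eight steps. This yields (2). The design property is not argued there, and it needs a further step such as Lemma 2.

One can also start from Theorem 1 of Sannai et al. (2024b). Its proof constructs a reconstruction map and checks that this map is well defined, takes equivariant values, and inverts restriction. To reach Theorem 4 from there, one still shows that the tuples $\phi(\mathbf T)$ represent each orbit exactly once, identifies their stabilizers, and shows that $H_D$ is a set of coset representatives.

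Both routes reconstruct $F$ from an exact list of its coordinates. Section 4.1 starts from $F=\tau_G(F)$, so there is nothing to reconstruct. It does not need to know that different tableaux lie in different orbits, that $G_D$ is the whole stabilizer of $\phi(\mathbf T)$, or how large the orbits are. All multiplicities are absorbed in the constants $c_{\mathbf T}$, which are never computed. The only lemma is the one that gives the design property.

Two combinatorial facts remain: every tuple can be renamed to some $\phi(\mathbf T)$, and $G=G_DH_D$ with unique factorization. Both follow from the theorem itself. To see this, apply (2) to the constant tensor with all entries $1$. Coordinate $\mathbf u$ of the right-hand side vanishes unless $\mathbf u=h^{-1}\cdot\phi(\mathbf T)$ for some $D$, $\mathbf T\in\mathcal T_{m,D}$ and $h\in H_D$. This gives the first fact. Next take $m=D$ and $\mathbf u=g^{-1}\cdot(1,\dots,D)$. Then $\mathbf T$ has depth $D$, so $\phi(\mathbf T)=(1,\dots,D)$ and $gh^{-1}\in G_D$. Thus $G=G_DH_D$, and the factorization is unique because $|G_D||H_D|\le n!$.

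## 5 Equivariant ReyNets and Universality

In this section, we replace the maps $F_{\mathbf T}$ by multilayer perceptrons (MLPs) with ReLU activation. We use the maximum norm on tensors and write $\|f\|_K=\sup_{x\in K}\|f(x)\|$.

**Definition 5 (Equivariant ReyNet).** Let $1\le m\le n$. An *equivariant ReyNet of order $m$* is a map

$$\mathcal E=\sum_{D=1}^m\sum_{\mathbf T\in\mathcal T_{m,D}}\tau_{H_D}(\mathbf e_{\mathbf T}\otimes\mathcal N_{\mathbf T}),$$

where each $\mathcal N_{\mathbf T}:V\to\mathbb R^b$ is an MLP.

Despite its name, such a map need not be equivariant. For $n=3$, $l=m=a=b=1$ and $\mathcal N_{\mathbf T}(x)=x_2$, it is $\frac13(x_2,x_3,x_1)$. However, suppose that every $\mathcal N_{\mathbf T}$ of depth $D$ is $G_D$-invariant. Then Lemma 2 turns each $\tau_{H_D}$ into $\tau_G$, so $\mathcal E$ is equivariant. This gives the following form of Theorem 14 of Sannai et al. (2021), proved in Appendix A.

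**Theorem 6 (Universality).** *Let $n\ge m$, let $F:V\to W$ be continuous and equivariant, let $K\subset V$ be compact, and let $\varepsilon>0$. Then there is an exactly equivariant ReyNet $\mathcal E$ with $\|F-\mathcal E\|_K<\varepsilon$.*

## 6 Invariant ReyNets and Universality

In this section, we apply Lemma 2 to invariant maps.

**Definition 7 (Invariant ReyNet).** An *invariant ReyNet of order $m$* is a map $\mathcal M\circ\Sigma\circ\mathcal E$. Here $\mathcal E$ is an equivariant ReyNet of order $m$ with any number $b$ of channels, $\mathcal M$ is an MLP, and $\Sigma$ is the orbit sum, $\Sigma(Y)_{G\cdot\mathbf u}=\sum_{g\in G}Y_{g\cdot\mathbf u}$.

Call a set $J$ of input variables *generating* if there are polynomials $q_1,\dots,q_s$ in these variables such that $\gamma_G(q_1),\dots,\gamma_G(q_s)$ generate the algebra of invariant polynomials. The least size $d$ of such a set is the *Reynolds dimension*. Relabeling $[n]$ does not change the averages $\gamma_G(q_i)$. We may therefore assume that the tensor indices occurring in $J$ are $1,\dots,k$, where $k\le\min(n,l|J|)$.

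**Theorem 8 (Universality).** *Let $f:V\to\mathbb R^r$ be continuous and invariant, let $K\subset V$ be compact, and let $\varepsilon>0$.*

1. *For every $1\le m\le n$, there is an exactly invariant ReyNet $\mathcal I$ of order $m$ with $\|f-\mathcal I\|_K<\varepsilon$.*
2. *If $J$ is generating with indices $1,\dots,k$ and $k\le m\le n$, then $\mathcal I$ can be chosen so that its networks $\mathcal N_{\mathbf T}$ read only the variables in $J$.*

The proof is in Appendix B. Part 1 contains the first assertion of Theorem 19 of Sannai et al. (2021) and needs no invariant theory. Part 2 is their reduction of input variables and follows their argument. They state it with order $m=d$, which part 2 covers whenever $k\le d$, and in particular for $l=1$. For $l\ge2$, a set of $d$ variables may involve more than $d$ indices, and we make no claim about order $d$ in that case.

## 7 Conclusion

We proved the representation theorem for Reynolds networks by averaging the coordinate expansion of an equivariant map. Renaming indices collects the terms into basis tableaux, and one factorization of $S_n$ shortens each average to its Reynolds design. The same factorization gives a sufficient condition for a ReyNet to be exactly symmetric, and networks satisfying this condition are universal.

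## Appendix A: Proof of Theorem 6

Enlarge $K$ to the compact set $G\cdot K$. Since $G$ permutes coordinates, the operators $\tau_H$ and $\gamma_H$ then do not increase $\|\cdot\|_K$.

Take the maps $F_{\mathbf T}$ of Theorem 4. For $\mathbf T\in\mathcal T_{m,D}$, choose a network $\mathcal Q_{\mathbf T}$ with one hidden layer such that $\|F_{\mathbf T}-\mathcal Q_{\mathbf T}\|_K<\varepsilon/|\mathcal T_m|$, and put $\mathcal N_{\mathbf T}=\gamma_{G_D}(\mathcal Q_{\mathbf T})$. This is again a network with one hidden layer, at most $(n-D)!$ times as wide. It is $G_D$-invariant, so the resulting ReyNet $\mathcal E$ is equivariant. Since $F_{\mathbf T}-\mathcal N_{\mathbf T}=\gamma_{G_D}(F_{\mathbf T}-\mathcal Q_{\mathbf T})$, formula (2) gives

$$\|F-\mathcal E\|_K\le\sum_{\mathbf T}\|F_{\mathbf T}-\mathcal N_{\mathbf T}\|_K\le\sum_{\mathbf T}\|F_{\mathbf T}-\mathcal Q_{\mathbf T}\|_K<\varepsilon.\qquad∎$$

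## Appendix B: Proof of Theorem 8

Again assume $K=G\cdot K$. Let $1\le k\le m$, and let $\mathcal N$ be a $G_k$-invariant MLP. Attach $\mathcal N$ to one tableau $\mathbf T$ of depth $k$, and the zero network to all the others. Because $\Sigma$ is linear and invariant, Lemma 2 gives

$$\Sigma\circ\mathcal E=\Sigma\big(\mathbf e_{\mathbf T}\otimes\gamma_{H_k}(\mathcal N)\big)=\Sigma\big(\mathbf e_{\mathbf T}\otimes\gamma_G(\mathcal N)\big).$$

The component at the orbit of $\phi(\mathbf T)$ is $(n-k)!\,\gamma_G(\mathcal N)$. Selecting and rescaling this component is a linear map, which can be absorbed in the first layer of an MLP. Hence $\mathcal M\circ\gamma_G(\mathcal N)$ is an exactly invariant ReyNet of order $m$ for every MLP $\mathcal M$.

For part 1, choose a network $\mathcal Q$ with one hidden layer such that $\|f-\mathcal Q\|_K<\varepsilon$. Take $k=1$, $\mathcal N=\gamma_{G_1}(\mathcal Q)$ and $\mathcal M(y)=\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)=y$. Then $\mathcal M\circ\gamma_G(\mathcal N)=\gamma_G(\mathcal Q)$, which is within $\varepsilon$ of $f=\gamma_G(f)$ on $K$.

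For part 2, the Weierstrass approximation theorem gives a polynomial map $p$ with $\|f-p\|_K<\varepsilon/3$. Put $q=(q_1,\dots,q_s)$. Since $J$ is generating, $\gamma_G(p)=R\circ\gamma_G(q)$ for some polynomial map $R$, and so $\|f-R\circ\gamma_G(q)\|_K<\varepsilon/3$.

Let $K'$ be the closed $1$-neighborhood of $\gamma_G(q)(K)$. Choose $0<\delta\le1$ such that $R$ varies by less than $\varepsilon/3$ between points of $K'$ at distance less than $\delta$. Choose an MLP $\mathcal M$ with $\|R-\mathcal M\|_{K'}<\varepsilon/3$, and an MLP $\mathcal N$ in the variables $J$ with $\|q-\mathcal N\|_K<\delta$. The group $G_k$ fixes every variable in $J$, so $\mathcal N$ is $G_k$-invariant. Finally, $\|\gamma_G(q)-\gamma_G(\mathcal N)\|_K<\delta$, and the triangle inequality gives $\|f-\mathcal M\circ\gamma_G(\mathcal N)\|_K<\varepsilon$. ∎
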